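# What the Heat of a Single Run Reveals in Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model realized on thermodynamic hardware releases heat as it generates. The mean heat flow is an entropy rate. We ask what the fluctuating heat of one run reveals. For drift-less diffusion with the exact score, we answer this for every data distribution: the heat is equivalent to the trajectory observed through a canonical partition of space, whose regular cells are equidistant manifolds. In particular, it determines the log-likelihood of the generated sample. If the data covariance has distinct eigenvalues, this single scalar signal, recorded over an arbitrarily short window, determines both the $d$-dimensional state and the entire data distribution up to a common isometry. We extend the recovery to variance preserving processes and to learned scores. Finally, we exhibit two non-isometric distributions on $\mathbb R^{16}$ whose heat processes have the same law.

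## 1 Introduction

Score-based diffusion models turn noise into data by means of a Langevin equation [1], which has prompted comparisons with Maxwell's demon [2] and proposals for thermodynamic hardware [3]. Kodama and Hinczewski [4] computed the intrinsic, exchange and system entropy rates of the generative process. They found that the heat released is twice the entropy removed, and they pointed out that these rates are physical quantities on such hardware.

Subsequent work has studied entropy production along trajectories [5] and proved fluctuation theorems for it [6]. It is also known that the mean entropy rates do not determine the data, since non-isometric laws can have equal entropy at every noise level [7]. We pose an inverse problem for individual runs, which appears to be new. *An observer sees only the heat leaving the device while it generates one sample. What can the observer learn?*

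We show that, for a large class of data,
$$
\text{heat of one run on any short window}\quad\Longrightarrow\quad(\text{state},\ p_{\mathrm{data}})\ \text{up to an isometry}.
$$
For arbitrary data, we identify exactly which functions of the trajectory the heat determines.

The closest mathematical results are those of Yor [8] and of Auerhan and Lépingle [9], who studied the information in $\int AW\cdot dW$ for a Brownian motion $W$ and a known matrix $A$. Symmetric $A$ is essentially our Gaussian case. We borrow the idea of iterating quadratic covariations, which also occurs in noise-free filtering [10]. Here the force is nonlinear, time-dependent and possibly unknown. Gross [11] reconstructs an unknown function on a torus from its values along a Lévy process, but uses an infinite observation time. Our Lemmas A2 and B2 are analogues of equifocality and basic mean curvature for equidistant partitions of spheres [12, 13]. We prove them directly, because our functions are neither polynomials nor given as a family closed under the Laplacian. The example in $\mathbb R^{16}$ uses the Clifford constructions of [14, 15].

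## 2 Background

### 2.1 Score-Based Diffusion Models

Let $\mu=p_{\mathrm{data}}$ be any probability measure on $\mathbb R^d$, and let $Y\sim\mu$. As in the demon analysis of [4], we start with the drift-less process $dx_t=g(t)\,dw_t$. The schedule is known to the observer. In the clock $u=\frac12\int_0^t g^2\in[0,T]$, the process is $X_u=X_0+\sqrt2\,W_u$ with $X_0\sim\mu$. Its density and log-density are
$$
p_u(x)=(4\pi u)^{-d/2}\,\mathbb E\,e^{-|x-Y|^2/4u},\qquad \ell_u=\log p_u .
$$
These formulas define real-analytic functions of $(x,u)\in\mathbb R^d\times(0,\infty)$. They satisfy $\partial_up_u=\Delta p_u$, and $p_u(x)\to0$ as $|x|\to\infty$.

The generative process $\bar x_\tau=X_{T-\tau}$ starts from $p_T$ and solves [1, 16]
$$
d\bar x_\tau=2\nabla\ell_{T-\tau}(\bar x_\tau)\,d\tau+\sqrt2\,dw_\tau .
$$
We call the path $X$ a *run* and $X_0$ its *sample*.

### 2.2 Stochastic Thermodynamics

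A system obeying $d\bar x=b\,d\tau+\sqrt2\,dw$ releases the heat $b\circ d\bar x$ to its bath, in thermal units, where $\circ$ denotes the Stratonovich product [17]. Let $Q_u$ be the heat released by the time generation reaches the noise level $u$. The chain rule gives, for $0<u<v\le T$,
$$
Q_u-Q_v=2\big[\ell_u(X_u)-\ell_v(X_v)\big]+2\int_u^v(\partial_t\ell_t)(X_t)\,dt. \tag{1}
$$
When the entropies are finite, the mean of (1) is $2[S(p_v)-S(p_u)]$. This is the ratio $\dot S^e=-2\dot S^i$ of [4].

A *window* is a nonempty open interval $J\subset(0,T)$. It is *final* if its left endpoint is $0$. The *heat record* is $Q_J=(Q_u-Q_v)_{u,v\in J}$.

## 3 Main Results

### 3.1 Information Content of the Heat Record

Write $\Gamma(f,h)=\nabla f\cdot\nabla h$. Let $\mathcal G_\mu$ be the smallest set of functions that contains every $\ell_u$, $u>0$, and is closed under $\Gamma$. The *cells* of $\mu$ are the joint level sets of $\mathcal G_\mu$. The *rank* of $\mu$ is
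$$
k=\max_x\ \dim\operatorname{span}\{\nabla f(x):f\in\mathcal G_\mu\},
$$
and points attaining the maximum are *regular*. Two sets are *equidistant* if the distance to each is constant on the other.

**Theorem 1.** *Let $\mu$ be any data distribution and $J$ any window.*

*(a) Up to null sets,*
$$
\boxed{\ \sigma(Q_J)=\sigma\big(f(X_u):\ f\in\mathcal G_\mu,\ u\in J\big).\ }
$$

*(b) The regular points form an open set of full Lebesgue measure, which is a union of cells. These cells are compact, pairwise equidistant manifolds of dimension $d-k$. They form the coarsest partition of the regular set into pairwise equidistant sets on which every $p_u$ is constant.*

*(c) The law of $Q_J$ given $X_0=x$ is the same for all $x$ in a connected component of a regular cell.*

Thus the heat gives $k$ coordinates of the state exactly, and moving the sample along the other $d-k$ does not affect its statistics.

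If $\mu$ has a density $p_0$, then $\ell_v(X_0)\to\log p_0(X_0)$ almost surely as $v\to0$. So, for a known model, **the heat on any final window determines the exact log-likelihood of the sample**.

The proof is in Appendices A–C. Covariations of the heat yield only derivatives of $\ell_u$ at the current noise level. A global geometric argument recovers the value of $\ell_u$, and a curvature argument then gives access to all other noise levels.

### 3.2 Recovering the Sample and the Data

At full rank the observer need not know the model. Let $\mathrm{Sym}(\mu)$ be the group of isometries of $\mathbb R^d$ that preserve $\mu$.

**Theorem 2.** *Let $\mu$ have rank $d$, and let $\mu'$ be any distribution on $\mathbb R^d$. Let $X$ and $X'$ be runs for $\mu$ and $\mu'$, with any joint law. Almost surely on the event $\{Q_J=Q'_J\}$, for each $u\in\bar J$ there is an isometry $R$ such that*
$$
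\boxed{\ R_\#\mu=\mu',\qquad RX_u=X'_u.\ }
$$
*Moreover, $\mathrm{Sym}(\mu)$ is finite. Given the heat on a final window, the sample is uniformly distributed on a single orbit of $\mathrm{Sym}(\mu)$.*

In particular, if $\mu$ is known and has no symmetries, the sample is a function of the heat. The proof (Appendix D) is constructive. Formulas that do not involve $\mu$ convert the record into the Taylor series of $\ell_u-\ell_u(X_u)$ at $X_u$, in an orthonormal frame built from the record.

The rank condition holds in many cases.

**Proposition 3.** *The rank of $\mu$ is $d$ in each of the following cases:*

1. *$\mu$ has a finite covariance matrix with $d$ distinct eigenvalues.*
2. *$\mu$ has finite support that lies in no affine hyperplane.*
3. *$\mu$ has i.i.d. coordinates with a finite, nonzero fourth cumulant.*

Replacing $p_T$ by a Gaussian prior changes the law of the run to an equivalent one. Theorem 1(a) and the first assertion of Theorem 2 are unaffected.

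### 3.3 Learned Scores and Variance Preserving Processes

For a forward drift $\mathbf f$ and a learned score $\mathbf s_\theta$, the generative force in the clock above is $b=2\mathbf s_\theta-2\mathbf f/g^2$. It need not be a gradient. Call $b$ *admissible* if it is smooth in $(x,\tau)$, real-analytic in $x$, and its SDE does not explode.

Starting from $|b|^2$, form all functions obtainable by the operations $f\mapsto b\cdot\nabla f$ and $\Gamma$. Say that $b$ has *full rank at time $\tau$* if their gradients span $\mathbb R^d$ at some point.

**Theorem 4.** *Let $b$ and $b'$ be admissible, and couple their runs in any way. Suppose $b$ has full rank at a time $\tau$ inside the observation window. Almost surely on the event that the heat records agree, there is an isometry $Rx=Ox+c$ with*
$$
R\bar x_\tau=\bar x'_\tau,\qquad b'(Rx,\tau)=O\,b(x,\tau)\quad\text{for all }x .
$$
*The full rank condition holds in the following cases:*

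1. *For almost every $\theta\in\mathbb R^m$, if $b_\theta(x,\tau)$ is analytic in $(\theta,x)$ and, for one value of $\theta$, is a linear map with $d$ distinct nonzero singular values.*
2. *At all but isolated times, for the variance preserving (VP) process with the exact score, if the data are bounded and their covariance has $d$ distinct eigenvalues.*

Case 1 covers networks with analytic activations, a linear output layer and a trainable linear skip connection. The proof is in Appendix E.

### 3.4 Connection to Maxwell's Demon and Entropy Rates

The first quantity extracted from the record is $d\langle Q\rangle/d\tau=8|\nabla\ell|^2$. Its mean is $8\dot S^i$, so the intrinsic entropy rate of [4] governs the roughness of the heat as well as its mean. Further covariations give higher derivatives of the score.

In the demon picture, the score stores the data distribution and reads $d$ coordinates at each instant, while the bath receives one number. At full rank, Theorem 2 shows that the history of this number contains both what the demon reads and what it stores.

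## 4 Exact Results for Synthetic Data

We first evaluate the theory on the two test distributions of [4].

**Gaussian data.** Let the mean be $m$, and let $\Pi_\lambda$ be the spectral projections of the covariance. Then
$$
\ell_u(x)=c(u)-\sum_\lambda\frac{|\Pi_\lambda(x-m)|^2}{2(\lambda+2u)} .
$$
The functions $1/(\lambda+2u)$ are linearly independent, and the span of the squared norms is closed under $\Gamma$. So the heat reveals exactly the paths $|\Pi_\lambda(X_u-m)|$, in agreement with [8]. For standard Gaussian data it reveals only the radius.

**Uniform data.** The uniform law on $[0,1]$ has fourth cumulant $-1/120$, so uniform images on $[0,1]^d$ have rank $d$. Their symmetries are the signed permutations about the center. The heat on a final window therefore gives the exact multiset of pixel contrasts $|X_{0,i}-\frac12|$, and nothing about their positions or signs.

In both examples the hidden information is explained by symmetry. This is not always so, and Theorem 2 fails without its rank condition.

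**Theorem 5.** *There are distributions $\mu_+$ and $\mu_-$ on $\mathbb R^{16}$, each with density equal to a quartic polynomial times a Gaussian, such that:*

1. *Their heat processes have the same law on $(0,T)$.*
2. *No isometry carries $\mu_+$ to $\mu_-$.*
3. *For $\mu_-$, the entire heat record does not determine the $\mathrm{Sym}(\mu_-)$-orbit of the sample.*

Hence no number of independent runs allows a calorimeter to distinguish these two models. The construction is in Appendix F.

## 5 Conclusion

We have determined the information carried by the exchange entropy of a single run.

**Thermodynamic Computing.** Heat is a side channel, as power consumption is for digital circuits [18]. An ideal device that has memorized an affinely spanning training set discloses that set, up to an isometry, in every run.

**Performance Analysis.** The likelihood of a generated sample is a function of its heat record, even when the sample itself is not.

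**Limitations.** These are identifiability results for a noiseless record in continuous time. They rely on repeated differentiation and analytic continuation. We make no claim about the bandwidth or precision that a practical reconstruction would need.

## References

[1] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[2] A. Premkumar. Neural entropy. NeurIPS, 2025.

[3] P. Coles et al. Thermodynamic AI and the fluctuation frontier. 2023.

[4] N. X. Kodama and M. Hinczewski. Thermodynamic performance limits for score-based diffusion models. arXiv:2510.06174.

[5] Y. Zhang. Stochastic thermodynamics and SDE-based generative models. arXiv:2606.18290.

[6] X. Ding, H. T. Quan and Y. Tu. Stochastic thermodynamics of score matching in diffusion models. arXiv:2606.17252.

[7] A counterexample to the MMSE conjecture. arXiv:2612.27963.

[8] M. Yor. Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$. Séminaire de Probabilités XIII, 1979.

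[9] J. Auerhan and D. Lépingle. Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$, II. Séminaire de Probabilités XV, 1981.

[10] M. Joannides and F. LeGland. Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. IEEE CDC, 1997.

[11] R. Gross. Brownian motion can feel the shape of a drum. Stochastic Process. Appl., 2024.

[12] M. Alexandrino and M. Radeschi. Isometries between leaf spaces. Geom. Dedicata, 2015.

[13] R. Mendes and M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. Geom. Funct. Anal., 2020.

[14] D. Ferus, H. Karcher and H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. Math. Z., 1981.

[15] M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. Geom. Funct. Anal., 2014.

[16] U. Haussmann and E. Pardoux. Time reversal of diffusions. Ann. Probab., 1986.

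[17] U. Seifert. Stochastic thermodynamics, fluctuation theorems and molecular machines. Rep. Prog. Phys., 2012.

[18] P. Kocher, J. Jaffe and B. Jun. Differential power analysis. CRYPTO, 1999.

## A Reading Derivatives from the Heat

An *alphabet* is a family of real-analytic functions on $\mathbb R^d$, called letters. A *word* is an expression built from letters using $\Gamma$. It is *compound* if it contains at least one $\Gamma$. Given a second alphabet with the same index set, a prime denotes the same expression in that alphabet. Points $x$ and $x'$ *match* if $w(x)=w'(x')$ for every compound word $w$.

### A.1 Iterated covariations

Let $X,X'$ be runs for $\mu,\mu'$ with any joint law. Say that smooth functions $f,f'$ *agree along the runs* if, almost surely on $\{Q_J=Q'_J\}$, we have $f(X_u,u)=f'(X'_u,u)$ for all $u\in J$.

**Lemma A1.** *If $f,f'$ agree along the runs and so do $h,h'$, then so do $\Gamma(f,h)$ and $\Gamma(f',h')$. Every compound word in the single letter $\ell_u$ agrees along the runs with the same word in $\ell'_u$.*

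*Proof.* By Itô's formula, the covariation of $f(X_u,u)$ and $h(X_u,u)$ over a compact subinterval of $J$ is $2\int\Gamma(f,h)(X_u,u)\,du$. It is the limit in probability of sums of products of increments. Equal increments therefore give equal covariations, whatever the joint law of the runs. Taking rational endpoints and using continuity of the integrands proves the first claim.

By (1), $Q_u/2$ differs from $\ell_u(X_u)$ by a $C^1$ process, so it can replace $\ell_u(X_u)$ in any covariation. Its increments agree on the given event. The second claim follows by induction on the length of the word. ∎

### A.2 Continuation along straight lines

**Lemma A2.** *Let $x$ and $x'$ match. For every word $w$ and every linear combination $g$ of words, $|\nabla g(x)|=|\nabla g'(x')|$ and*
$$
w\big(x+\nabla g(x)\big)-w(x)=w'\big(x'+\nabla g'(x')\big)-w'(x'). \tag{2}
$$

*Proof.* The norms agree because $\Gamma(g,g)$ is a combination of compound words.

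For $(y,s)$ near $(x,0)$, define $g_s$ by
$$
g_s\big(y+s\nabla g(y)\big)=g(y)+\tfrac s2|\nabla g(y)|^2 .
$$
Differentiating in $y$ and in $s$ gives $\nabla g_s(y+s\nabla g(y))=\nabla g(y)$ and $\partial_sg_s=-\frac12\Gamma(g_s,g_s)$. So the line $x_s=x+s\nabla g(x)$ has velocity $\nabla g_s(x_s)$. For any word $V$ in $w$ and $g_s$,
$$
\frac d{ds}V(x_s)=\big(\partial_sV+\Gamma(g_s,V)\big)(x_s).
$$
By the Leibniz rule, the right side is a universal linear combination of compound words in $w$ and $g_s$.

By induction, every derivative of positive order of $w(x_s)$ at $s=0$ is a universal combination of compound words evaluated at $x$. Hence $w(x_s)-w(x)$ and its primed version have the same Taylor series. Both are analytic on $\mathbb R$, so they agree at $s=1$. ∎

## B Geometry of the Cells

Fix an alphabet that contains some $\ell_u$. Let $H_x$ be the span of the gradients of all words at $x$. Put $k=\max_x\dim H_x$ and $U=\{x:\dim H_x=k\}$. Cells are the joint level sets of all words, including the letters.

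### B.1 Regular cells

**Lemma B1.** *The set $U$ is open, has null complement, and is a union of cells. These cells are compact, pairwise equidistant manifolds with normal spaces $H_x$. If $x\in U$ matches $x'$ in the same alphabet, then $\ell_u(x)=\ell_u(x')$.*

*Proof.* The dimension of $H_x$ is the rank of a Gram matrix whose entries are compound words. It is therefore equal at matching points, and in particular constant on cells. Some $k\times k$ Gram determinant is a nonzero analytic function, so the open set $U$ has null complement. Cells are compact because $\ell_u\to-\infty$ at infinity.

Near $x\in U$, choose words $F=(f_1,\dots,f_k)$ with independent gradients, and complete them to coordinates ranging over a box. By maximality of $k$, every word has its gradient in the span of the $\nabla f_i$, so it is a function of $F$ on the box. The cells are thus locally the level sets of $F$, with normal spaces $H_x$.

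Let $L\subset U$ be a cell and $z\in\mathbb R^d$. If $y\in L$ is nearest to $z$, then $z-y\in H_y$. Hence
$$
z=y+\nabla g(y) \tag{3}
$$
for some combination $g$ of words.

For equidistance, take $y\in L$ and $z$ in another cell $L'$ at minimal distance. For each $x\in L$, Lemma A2 puts $x+\nabla g(x)$ in $L'$, at the same distance from $x$.

For the last claim, let $L$ be the cell of $x$, and take $z$ in (3) to be a maximizer of $\ell_u$. Since $y$ matches $x'$, equation (2) gives
$$
\ell_u(x')-\ell_u(x)=\ell_u\big(x'+\nabla g(x')\big)-\ell_u(z)\le0 .
$$
The point $x'$ also lies in $U$, so the reverse inequality follows by symmetry. ∎

### B.2 The Laplacian along a cell

Call an analytic function $f$ *basic* if $\nabla f(x)\in H_x$ for all $x\in U$. Equivalently, $f=\Phi(F)$ on each box. By continuity it suffices to check the condition on a dense subset of $U$.

Basic functions are closed under linear combinations, products and $\Gamma$. An analytic function whose gradient is a pointwise limit of gradients of basic functions is basic.

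**Lemma B2.** *If $f$ is basic, so is $\Delta f$.*

*Proof.* Assume $k<d$, since otherwise every analytic function is basic. On a box,
$$
\Delta f=\sum_{i,j}\partial_{ij}\Phi\;\Gamma(f_i,f_j)+\sum_i\partial_i\Phi\;\Delta f_i .
$$
So it suffices to show that $\Delta g$ is locally constant on each cell $L\subset U$, for each word $g$.

Choose words $f_1,\dots,f_k$ with independent gradients at one point of $L$. Their Gram matrix is constant on $L$, so the gradients are independent on all of $L$. The identity
$$
2\nabla^2g(\nabla f_i,\nabla f_j)=\Gamma(f_i,\Gamma(g,f_j))+\Gamma(f_j,\Gamma(g,f_i))-\Gamma(g,\Gamma(f_i,f_j))
$$
shows that the trace of $\nabla^2g$ over $H_y$ is constant for $y\in L$.

The rest of $\Delta g$ is the trace of $A_y$, the compression of $\nabla^2g(y)$ to $T_yL$. We show that the eigenvalues of $A_y$ lie in a countable set that does not depend on $y$. Being continuous in $y$, they are then locally constant.

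*Step 1: an exceptional set.* Put $\phi_s(y)=y+s\nabla g(y)$. By (2), $\phi_s$ maps $L$ into a single cell. The matrix
$$
M_{ij}(s)=\nabla f_i(\phi_sy)\cdot\nabla f_j(y)=\partial_t\big|_{t=0}\,f_i\big(y+\nabla(sg+tf_j)(y)\big)
$$
is independent of $y\in L$, again by (2). It is analytic in $s$ and invertible at $s=0$, so it is invertible outside a countable set $D$. For $s\notin D$ and $z=\phi_sy$, the vectors $\nabla f_i(z)$ form a basis of $H_z$.

*Step 2: $\phi_s$ is an immersion of $L$ for $s\notin D$.* Let $v\in T_yL$. The vector $d\phi_sv=v+s\nabla^2g(y)v$ is orthogonal to $H_z$, because words are constant on $\phi_s(L)$. It is also orthogonal to $\nabla g(y)$, because $v\cdot\nabla g=v\cdot\nabla\Gamma(g,g)=0$.

For small $s$ the map $d\phi_s$ is injective, so its image is $H_z^\perp$, and thus $\nabla g(y)\in H_z$. The analytic function
$$
s\mapsto\nabla g(y)\wedge\nabla f_1(\phi_sy)\wedge\dots\wedge\nabla f_k(\phi_sy)
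$$
therefore vanishes identically. For every $s\notin D$ we obtain $\nabla g(y)=\sum_ic_i\nabla f_i(z)$.

The $c_i$ are determined by the Gram matrix at $z$ and the numbers $\nabla g(y)\cdot\nabla f_i(z)=\partial_sf_i(\phi_sy)$. None of these depends on $y$. Hence $z\mapsto z-s\sum_ic_i\nabla f_i(z)$ is a smooth left inverse of $\phi_s$ on $L$.

*Step 3: the eigenvalues.* Suppose $s\notin D$ and $(I+sA_y)v=0$. Then $d\phi_sv\in H_y$, say $d\phi_sv=\sum_jt_j\nabla f_j(y)$. Orthogonality to $H_z$ reads $M(s)t=0$. Thus $d\phi_sv=0$, and $v=0$ by Step 2. All eigenvalues of $A_y$ therefore lie in $\{0\}\cup\{-1/s:s\in D\}$. ∎

### B.3 Independence of the noise level

**Lemma B3.** *For each $u>0$, the alphabets $\{\ell_u\}$ and $\{\ell_v:v>0\}$ have the same rank and the same basic functions.*

*Proof.* Work with the alphabet $\{\ell_u\}$. The function $p_u$ is basic, so Lemma B2 makes every $\partial_u^np_u=\Delta^np_u$ basic. For $x\in U$ and $\xi\perp H_x$, the analytic function $v\mapsto\xi\cdot\nabla p_v(x)$ vanishes to infinite order at $u$, and hence identically.

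It follows that every $\ell_v$ is basic, and so is every element of $\mathcal G_\mu$. The two alphabets thus give the same spaces $H_x$ on the dense set $U$. Both claims follow. ∎

## C Proof of Theorem 1

### C.1 Part (a)

Equation (1) expresses $Q_J$ through the variables $\ell_v(X_u)$, which gives one inclusion.

For the other, let $X,X'$ be runs for $\mu$ that are conditionally independent and identically distributed given a common record $Q_J$. A variable that almost surely equals its conditionally independent copy is determined by $Q_J$. So it suffices to show that each $f\in\mathcal G_\mu$ agrees with itself along the runs.

Let $\mathcal O$ be the vector space of analytic functions $f(x,u)$ that are basic for each $u$ and agree with themselves along the runs. By Lemma A1, it is closed under $\Gamma$ and contains all compound words in $\ell_u$.

Since $X_u$ has a density, Lemma B1 gives $\ell_u(X_u)=\ell_u(X'_u)$ almost surely at rational $u\in J$. By continuity, $\ell\in\mathcal O$. The integrals in (1) then coincide for the two runs, so $\partial_u\ell\in\mathcal O$. Here $\partial_u$ preserves basic functions, because that notion does not depend on $u$ (Lemma B3). By the Leibniz rule, $\partial_uw\in\mathcal O$ for every word $w$ in $\ell_u$.

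We claim that $\mathcal O$ is closed under $\partial_u$. Choose words $F=(f_1,\dots,f_k)$ in $\ell_u$ whose spatial gradients are independent at some $(x,u)$. They are then independent on an open subset of $\mathbb R^d\times(0,\infty)$ with null complement. Cover it by countably many coordinate boxes $B_\alpha$ in which $(F,u)$ are among the coordinates.

Let $f\in\mathcal O$. Since $f$ is basic and the rank is $k$ at every $u$, we have $f=\Phi_\alpha(F,u)$ on $B_\alpha$. There,
$$
\partial_uf=\sum_i\partial_i\Phi_\alpha\;\partial_uf_i+\partial_u\Phi_\alpha. \tag{4}
$$
By the implicit function theorem, the set
$$
N=\bigcup_{\alpha,\beta}\{\Phi_\alpha=\Phi_\beta,\ d\Phi_\alpha\ne d\Phi_\beta\}\subset\mathbb R^{k+1}
$$
is a countable union of hypersurfaces, so it is null. Its preimage under $(F,u)$ is null in each box.

Both runs have densities. By Fubini's theorem, almost surely for almost every $u\in J$, the points $(X_u,u)$ and $(X'_u,u)$ lie in some boxes $B_\alpha$ and $B_\beta$, and their common value of $(F,u)$ is outside $N$. At that value $\Phi_\alpha=\Phi_\beta$, because $f\in\mathcal O$. Hence $d\Phi_\alpha=d\Phi_\beta$ there. Since $\partial_uf_i\in\mathcal O$, formula (4) gives the same value for both runs. Continuity extends this to all $u\in J$, which proves the claim.

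Thus $\partial_u^n\ell\in\mathcal O$ for all $n$. The analytic functions $v\mapsto\ell_v(X_u)$ and $v\mapsto\ell_v(X'_u)$ have the same Taylor series at $v=u$, so they coincide. Lemma A1 extends the agreement from the $\ell_v$ to all of $\mathcal G_\mu$. ∎

### C.2 Part (b)

Lemma B1 gives everything except coarseness. Consider another equidistant partition of the regular set on whose members all $p_u$ are constant.

Let $f$ be smooth and constant on members, and let $x,y$ lie in one member. For a unit vector $e$ and small $t>0$, the member containing $x+te$ has a point within distance $t+t^2$ of $y$. Hence $e\cdot\nabla f(x)\le|\nabla f(y)|$. By symmetry, $|\nabla f|$ is constant on members.

By polarization, the smooth functions constant on members are closed under $\Gamma$, so they include $\mathcal G_\mu$. Each member therefore lies in a cell. ∎

### C.3 Part (c)

Let $\mathcal E$ consist of the basic functions of the form $f(x)=\int e^{i\eta\cdot x}\,\nu(d\eta)$, where $\nu$ is a complex measure with $\int e^{\varepsilon|\eta|^2}d|\nu|<\infty$ for some $\varepsilon>0$. This class contains every $p_v$ and is closed under products.

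For $f\in\mathcal E$, the function $t\mapsto\nabla e^{t\Delta}f(x)$ is analytic on $(-\varepsilon,\infty)$. Its derivatives at $0$ are $\nabla\Delta^nf(x)$, which lie in $H_x$ for regular $x$ by Lemma B2. Hence $e^{t\Delta}f\in\mathcal E$ for $t\ge0$.

For $u_1\le\dots\le u_n$, it follows that
$$
\mathbb E\Big[\prod_jp_{v_j}(X_{u_j})\,\Big|\,X_0=x\Big]=e^{u_1\Delta}\Big(p_{v_1}\,e^{(u_2-u_1)\Delta}\big(p_{v_2}\cdots\big)\Big)(x)
$$
is basic, and thus constant on components of regular cells. The variables $p_v(X_u)$ are bounded, so these moments determine their joint law. By (1), that law determines the law of $Q_J$. ∎

## D Recovery at Full Rank

### D.1 Proof of Theorem 2

Fix a rational $u\in J$ and use the alphabets $\{\ell_u\}$ and $\{\ell'_u\}$. Almost surely on the given event, $x=X_u$ and $x'=X'_u$ match by Lemma A1, and $H_x=\mathbb R^d$ by Lemmas B1 and B3. By Lemma A2,
$$
R:\ x+\nabla g(x)\longmapsto x'+\nabla g'(x')
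$$
is a well-defined isometry of $\mathbb R^d$ with $Rx=x'$, and $\ell'_u\circ R-\ell_u$ is constant. The constant is zero, since both densities integrate to one. Gaussian convolution is injective and commutes with isometries, so $R_\#\mu=\mu'$.

Regular cells are finite and are preserved by $\mathrm{Sym}(\mu)$. An isometry is determined by its values at $d+1$ affinely independent regular points, so $\mathrm{Sym}(\mu)$ is finite. Only finitely many isometries therefore carry $\mu$ to $\mu'$, and continuity extends the conclusion to every $u\in\bar J$.

Now take $\mu'=\mu$ and conditionally independent copies, as in Appendix C.1. The record on a final window then determines the orbit of $X_0$. Both the law of $X$ and the functional (1) are invariant under $\mathrm{Sym}(\mu)$, so the conditional law on that orbit is uniform. ∎

### D.2 Proof of Proposition 3

For a regular point $x$ and $\xi\perp H_x$, the identity $\xi\cdot\nabla p_u(x)=0$ reads
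$$
\mathbb E\big[\xi\cdot(Y-x)\,e^{-|Y-x|^2/4u}\big]=0\qquad(u>0). \tag{5}
$$

In case 2, choose $x$ at distinct distances from the atoms $y_i$. The exponentials in (5) are then linearly independent, so $\xi\cdot(y_i-x)=0$ for all $i$. This forces $\xi=0$.

In cases 1 and 3, translate so that $\mathbb EY=0$. Letting $u\to\infty$ in (5) gives $\xi\cdot x=0$, so $|x|^2$ is basic. If $f$ is basic, then so is every $(x\cdot\nabla)^nf$, since $x\cdot\nabla f=\frac12\Gamma(|x|^2,f)$. These functions are the derivatives of $f(e^tx)$ at $t=0$. By analyticity, $\xi\cdot\nabla f(sx)=0$ for all $s>0$. Expanding in $s$ shows that every homogeneous Taylor component of $f$ at the origin is basic.

Apply this to
$$
e^{|x|^2/4u}p_u(x)\ \propto\ \mathbb E\,e^{x\cdot Y/2u-|Y|^2/4u},
$$
and let $u\to\infty$ in each normalized component. We find that $\mathbb E(x\cdot Y)^n$ is basic whenever $\mathbb E|Y|^n<\infty$.

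In case 1, let $\Sigma$ be the covariance. Then $x^\top\Sigma x$ is basic, and repeated use of $\Gamma$ makes every $x^\top\Sigma^jx$ basic. By the Vandermonde determinant, $x,\Sigma x,\dots,\Sigma^{d-1}x$ are independent for almost every $x$.

In case 3, $\mathbb E(x\cdot Y)^4=3\operatorname{Var}(Y_1)^2|x|^4+\kappa_4\sum_ix_i^4$ with $\kappa_4\neq0$, so $\sum_ix_i^4$ is basic. Repeated use of $\Gamma$ makes every $\sum_ix_i^{2j}$ basic. The gradients for $j=1,\dots,d$ are independent wherever the $x_i^2$ are distinct and nonzero. ∎

## E General Forces: Proof of Theorem 4

### E.1 Recovery

Let $\mathcal W$ be the family generated from $|b|^2$ in Section 3.3. The heat has martingale part $\sqrt2\int b\cdot dw$. Its quadratic variation has density $2|b|^2$, and its covariation with $f(\bar x_\tau,\tau)$ has density $2b\cdot\nabla f$. As in Lemma A1, every $w\in\mathcal W$ therefore agrees along the runs with its primed version.

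By Girsanov's theorem and localization, $\bar x_\tau$ has a density. So the gradients of $\mathcal W$ almost surely span $\mathbb R^d$ at $\bar x_\tau$. Take $\mathcal W$, at time $\tau$, as the alphabet. The construction in Appendix D.1 gives an isometry $Rx=Ox+c$ with $R\bar x_\tau=\bar x'_\tau$ and $w'\circ R=w$ for all $w\in\mathcal W$.

Applying this identity to both $w$ and $b\cdot\nabla w$ gives
$$
(b-O^\top b'\circ R)\cdot\nabla w=0 .
$$
The gradients span $\mathbb R^d$ on a dense set, so $b'\circ R=Ob$.

### E.2 Almost every network

If $b_\theta=Bx$, then $\mathcal W$ contains nonzero multiples of $x^\top(B^\top B)^jx$ for $j=1,\dots,d$. Under the stated condition on singular values, their gradients are independent at some point $x$. For general $\theta$, the corresponding determinant at $x$ is analytic in $\theta$ and not identically zero. It vanishes only on a null set.

### E.3 The VP process

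The VP marginal is the law of $\alpha Y+\sigma G$, where $G$ is standard normal and $\alpha^2+\sigma^2=1$. If $p$ is its density, the force is the gradient of $|x|^2/2+2\log p$.

Put $z=\alpha x/\sigma^2$ and $\varepsilon=\alpha^2/\sigma^2$. This dilation does not change the rank. Up to a constant, the potential becomes
$$
\psi=-c|z|^2+2\Lambda_\varepsilon(z),\qquad c=\frac{1-\sigma^2/2}{\varepsilon},\qquad \Lambda_\varepsilon(z)=\log\mathbb E\,e^{z\cdot Y-\varepsilon|Y|^2/2}.
$$
As $\varepsilon\to0$, the following limits hold locally uniformly with all derivatives:
$$
a:=-\frac\psi c\to|z|^2,\qquad h:=\frac{\Gamma(\psi,\psi)+4c\psi}{8c}\to\Lambda_0-z\cdot\nabla\Lambda_0=-\tfrac12z^\top\Sigma z+O(|z|^3).
$$
Set $h_0=\Gamma(a,a)$, $h_1=\Gamma(a,h)$, and $h_{j+1}=\Gamma(h_j,h)$ for $j\ge1$. Each $h_j$ is a linear combination of compound words in $\psi$. Its limit is a nonzero multiple of $z^\top\Sigma^jz$, plus $O(|z|^3)$.

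The limiting gradients for $j<d$ are independent at some small $z$. So, for some small $\varepsilon$, there are $d$ compound words in $\psi$ with independent gradients at $z$. Their determinant is analytic in $\varepsilon\in(0,\infty)$, so its zeros are isolated. ∎

## F Two Distributions with the Same Heat: Proof of Theorem 5

### F.1 Construction

Let $A=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, $B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $C=BA$. On $\mathbb R^8$, define
$$
P_1=A\otimes I\otimes I,\quad P_2=B\otimes I\otimes I,\quad P_3=C\otimes C\otimes I,\quad P_4=C\otimes B\otimes C,\quad P_5=C\otimes A\otimes C .
$$
These matrices are symmetric and traceless. They satisfy $P_iP_j+P_jP_i=2\delta_{ij}I$ and $P_1\cdots P_5=-I$.

The 64 triple tensor products of $I,A,B,C$ form a basis of the $8\times8$ matrices, and each commutes or anticommutes with each $P_i$. Those commuting with all five are the identity, $I\otimes I\otimes C$, $I\otimes C\otimes A$ and $I\otimes C\otimes B$. The last three are antisymmetric. Hence a symmetric matrix commuting with every $P_i$ is scalar.

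For $x=(x_1,x_2)\in\mathbb R^8\times\mathbb R^8$, put
$$
P_i^\pm=\operatorname{diag}(P_i,\pm P_i),\qquad r=|x|^2,\qquad z_i=x^\top P_i^\pm x,\qquad \Psi_\pm=\sum_iz_i^2 .
$$
Let $\mu_\pm$ have density proportional to $\Psi_\pm e^{-r/2}$.

### F.2 The heat processes have the same law

For both signs,
$$
\Gamma(r,r)=4r,\quad \Gamma(r,z_i)=4z_i,\quad \Gamma(z_i,z_j)=4\delta_{ij}r,\quad \Delta r=32,\quad \Delta z_i=0 .
$$
So $e^{t\Delta}$ acts on polynomials in $(r,z)$ by the same formulas for both signs. Given $X_0$, the mixed moments of the process $(r,z)(X_u)$ are therefore the same polynomials in $(r,z)(X_0)$.

The initial moments also agree, because the standard Gaussian mean of a polynomial $q$ is $(e^{\Delta/2}q)(0)$. Since $|z_i|\le r$ and $r$ has an exponential moment, these moments determine the laws. Thus the process $(r,z)(X_u)$ has the same law for both signs, and its law given $X_0$ depends only on $(r,z)(X_0)$.

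Gaussian conditioning gives
$$
p_u(x)\ \propto\ e^{-r/(2+4u)}\,\big(e^{u\Delta/(1+2u)}\Psi_\pm\big)\Big(\frac x{1+2u}\Big),
$$
with the same constant for both signs. This is the same function of $(r,z,u)$. By (1), the heat is the same functional of the path of $(r,z)$, which proves claim 1.

### F.3 The distributions are not isometric

Both distributions are centered. An isometry between them would therefore be orthogonal and would carry $\Psi_+$ to $\Psi_-$.

Define a self-adjoint operator $\mathcal T_\pm$ on symmetric matrices by $x^\top\mathcal T_\pm(M)x=\frac14\operatorname{tr}\big(M\nabla^2\Psi_\pm(x)\big)$. This definition is equivariant under orthogonal maps. Explicitly,
$$
\mathcal T_\pm(M)=\sum_i\Big(2P_i^\pm MP_i^\pm+\operatorname{tr}(MP_i^\pm)\,P_i^\pm\Big).
$$
Each $P_j^\pm$ has eigenvalue $2(1-4)+16=10$. On their orthogonal complement, $\mathcal T_\pm$ is twice a sum of five isometries. There $\mathcal T_\pm M=10M$ exactly when $M$ commutes with every $P_i^\pm$. Any such commuting $M$ lies in this complement, by anticommutation.

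The eigenspace for $10$ is therefore
$$
E_\pm=\operatorname{span}\{P_j^\pm\}\oplus\mathcal C_\pm,
$$
where $\mathcal C_\pm$ is the space of symmetric matrices commuting with all $P_i^\pm$.

An element of $\mathcal C_-$ commutes with $P_1^-\cdots P_5^-=\operatorname{diag}(-I,I)$. So it is block diagonal with scalar blocks, and $\dim\mathcal C_-=2$. The space $\mathcal C_+$ contains these matrices and also the swap of the two blocks. Hence $\dim E_+>\dim E_-$, which proves claim 2.

### F.4 The orbit of the sample is hidden

Every symmetry of $\mu_-$ preserves $\Psi_-$ and $E_-$. It therefore preserves the squared norm of the projection of $xx^\top$ onto $E_-$, which equals
$$
\frac{\Psi_-(x)}{16}+\frac{N(x)}8,\qquad N(x)=|x_1|^4+|x_2|^4 .
$$
So $N$ is constant on orbits.

By Appendix F.2, the heat is conditionally independent of $X_0$ given $(r,z)(X_0)$. If the heat determined $N(X_0)$, then $N(X_0)$ would almost surely be a function of $(r,z)(X_0)$. To exclude this, we show that $(|x_1|^2,|x_2|^2,z_1,\dots,z_5)$ has a joint density under $\mu_-$. It suffices to find one point where these seven polynomials have independent gradients.

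Write $P_w=\sum_iw_iP_i$. If a unit vector $y$ satisfies $P_wy=cy$, anticommutation gives $w_i=c\,y^\top P_iy$. Choose unit vectors with $P_1x_1=x_1$ and $P_2x_2=x_2$, so that $x_j^\top P_ix_j=\delta_{ij}$.

A linear relation among the seven gradients at $(x_1,x_2)$ has the form
$$
\alpha x_1+P_wx_1=0,\qquad \beta x_2-P_wx_2=0 .
$$
The first equation makes $w$ a multiple of $e_1$, and the second makes it a multiple of $e_2$. Hence $w=0$ and $\alpha=\beta=0$, which proves claim 3. ∎
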